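\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{On knot insertion in the progressive and iterative approximation method with memory for least square fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether knots can be inserted safely while the progressive and iterative approximation method with memory (MLSPIA) of Huang and Wang is running. In general they cannot. For every degree $p\ge2$ we construct clustered data and nested knot vectors, with uniformly bounded condition numbers, for which the optimal weights drive the fitting error to a size exponential in the number of data points. We then divide each adjusting vector by the corresponding column sum of the collocation matrix. With this scaling, the convergence condition for fixed knots guarantees a bounded error under every sequence of insertions, with a constant that depends only on the three weights. Acceleration is kept as well. If the positive singular values of the scaled matrices stay above $\sigma$, the weights are tuned to $\sigma$, and the memory is refined with the curve, then the curves follow the current least square fit at the rate $\sqrt{(1-\sigma)/(1+\sigma)}$, even when knots are inserted at every step.
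\end{abstract}

\end{frontmatter}

\section{Introduction}

A suitable knot vector is seldom known before a spline is fitted to data. A main attraction of the LSPIA method \cite{DL} is that knots can be added during the iteration. Knot insertion does not change the current curve, and an LSPIA step with an admissible weight does not increase the fitting error. The two operations can therefore be mixed in any order.

Huang and Wang \cite{HW} accelerated LSPIA by giving it a memory and three weights. They count the adjustment of knots during the iteration among the advantages of their MLSPIA method, but their theorems concern a fixed basis. The argument above does not carry over, since an MLSPIA step can increase the error, and the memory was accumulated with other knots. Moreover, \cite{HW} gives two expressions of the method, with the memory stored at the control points or at the data points. They cease to be equivalent when the basis changes.

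In this paper we determine what knot insertion does to both expressions. Our contributions are:
\begin{itemize}
\item The method is not stable under knot insertion. For every degree $p\ge2$ there are clustered data sets of $m$ points on which the error grows by a factor $e^{cm}$ while knots are inserted. The weights are the optimal ones, and all collocation matrices have full column rank and bounded condition numbers (Theorem \ref{blowup}).
\item Scaling by the column sums removes the instability, for both expressions and in the whole convergence region of \cite{HW}. The error bound does not depend on the degree, the condition numbers, or the number, position and timing of the insertions (Theorem \ref{stable}). The argument applies to a memory of any finite length.
\item With the scaling, the optimal weights and the memory stored at the control points, we obtain the rate $\sqrt\rho$ under arbitrary insertions. Here $\rho$ is the optimal fixed-knot rate for a common lower bound on the positive singular values (Theorem \ref{rate}). The rate $\rho$ itself does not persist.
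\end{itemize}

Section 2 recalls the method and related work. Section 3 introduces knot insertion and proves stability, Section 4 treats the rate, and Section 5 treats surfaces. The counterexamples are constructed in Section 6.

\section{Related work}

Let $B=(B_i(t_j))$ be the $m\times n$ collocation matrix of a normalized totally positive basis at parameters $t_1<\dots<t_m$ in $[0,1]$, with positive singular values $\sigma_1\ge\dots\ge\sigma_r$. All methods below act on each coordinate separately. We therefore take data $Q\in\R^m$ and control points $P\in\R^n$, and use the Euclidean norm.

The LSPIA step is $P^{k+1}=P^k+\mu B^\top(Q-BP^k)$. The MLSPIA method sets $P^{k+1}=P^k+\Delta^k$, where $\Delta^0=\upsilon B^\top\Lambda^0$ for some $\Lambda^0\in\R^m$, and
\[
\Delta^k=(1-\omega)\Delta^{k-1}+\gamma\delta^k+(\omega-\gamma)\delta^{k-1},\qquad
\delta^k=\upsilon B^\top(Q-BP^k).
\]
By \cite[Theorems 2 and 6]{HW}, it converges if
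\begin{equation}\label{region}
0<\omega<2,\qquad
\omega-\frac{\omega}{\sigma_1^2\upsilon}<\gamma<\frac\omega2+\frac{2-\omega}{\sigma_1^2\upsilon},\qquad \upsilon>0,
\end{equation}
and it has the rate $(\sigma_1-\sigma_r)/(\sigma_1+\sigma_r)$ at the weights
\begin{equation}\label{opt}
\omega=\gamma=\frac{4\sigma_1\sigma_r}{(\sigma_1+\sigma_r)^2},\qquad \upsilon=\frac1{\sigma_1\sigma_r}.
\end{equation}
We call these the optimal weights. The initial choices I and II of \cite{HW} both take $\Lambda^0=\omega(Q-BP^0)$, which we call the standard start.

Division by the column sums was used for LSPIA without memory by Lin and Zhang \cite{LZ}; see also \cite{LCZ}. Rios and J\"uttler \cite{RJ} identified LSPIA with gradient descent, and Wu and Liu \cite{WL} accelerated it by Chebyshev step sizes for a fixed basis. We know of no analysis of MLSPIA with a changing basis.

At the weights \eqref{opt}, MLSPIA is Polyak's heavy ball method \cite{Polyak}. For a fixed matrix its error can grow temporarily by a factor of order $\sigma_1/\sigma_r$ \cite{DKP}. Our counterexample makes this growth recur along the curve. The heavy ball method can also fail when the Hessian varies \cite{LRP,GTD}, and the sensitivity of Chebyshev recurrences to such variation is studied in \cite{PT}. These results do not decide our question, because knot insertion changes the matrix in a special way and never returns to an earlier knot vector.

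The closest positive results concern Nesterov-type methods with a monotone or nearly monotone variable metric \cite{JST,BPR,RC}. They use Nesterov's particular coefficients, and cover neither \eqref{opt} nor the whole region \eqref{region}. Our stability proof uses positive real multipliers, a classical technique for feedback systems with nonlinear or time-varying gains \cite{BW,FZ}.

\section{The MLSPIA method with knot insertion and its convergence}

Call a matrix stochastic if it is nonnegative with unit row sums. A \emph{refinement schedule} is a sequence of stochastic $m\times n_k$ matrices $B_0,B_1,\dots$ such that
\begin{equation}\label{schedule}
B_k=B_{k+1}K_k\quad\text{with } K_k \text{ stochastic}.
\end{equation}
Here $B_k$ is the collocation matrix used at step $k$. Inserting any number of knots \cite{Boehm} or raising the degree gives \eqref{schedule}, with $K_k$ mapping old control points to new ones. If nothing is inserted, then $K_k=I$. No assumption is made on the rank.

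Let $D_k$ be the diagonal matrix of column sums of $B_k$, and let $D_k^+$ be its Moore--Penrose inverse. The \emph{unscaled} method uses $S_k=I$ and the \emph{scaled} method uses $S_k=D_k^+$. Write
\[
r^k=Q-B_kP^k,\qquad G_k=B_kS_kB_k^\top .
\]
In the \emph{$\Delta$-form} the memory is refined together with the curve:
\begin{equation}\label{Dform}
\left\{\begin{aligned}
&\delta^k=\upsilon S_kB_k^\top r^k,\qquad \Delta^0=\upsilon S_0B_0^\top\Lambda^0,\\
&\Delta^k=\gamma\delta^k+K_{k-1}\bigl[(1-\omega)\Delta^{k-1}+(\omega-\gamma)\delta^{k-1}\bigr],\quad k\ge1,\\
&P^{k+1}=K_k(P^k+\Delta^k).
\end{aligned}\right.
\end{equation}
In the \emph{$\Lambda$-form} the memory stays at the data points:
\begin{equation}\label{Lform}
\left\{\begin{aligned}
&\Lambda^{k+1}=(1-\omega)\Lambda^k-\gamma\upsilon G_k\Lambda^k+\omega r^k,\\
&P^{k+1}=K_k(P^k+\upsilon S_kB_k^\top\Lambda^k).
\end{aligned}\right.
\end{equation}
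For $K_k=S_k=I$ these are the two expressions in \cite[Lemma 1]{HW}.

Let $V_k$ be the range of $B_k$, which is also that of $G_k$, and let $\Pi_k$ be the orthogonal projector onto it. Then $V_k\subseteq V_{k+1}$, and $\Pi_kQ$ contains the values of the least square fit on the current knots. Put
\[
e^k=\Pi_kQ-B_kP^k=\Pi_kr^k,\qquad d^0=e^0,\qquad d^j=\Pi_jQ-\Pi_{j-1}Q\quad(j\ge1).
\]
Thus $e^k$ is the deviation from the current fit, and $d^j$ is the change of that fit caused by an insertion.

\begin{thm}\label{stable}
Let the weights satisfy \eqref{region} with $\sigma_1=1$. For the scaled method and every refinement schedule, the following hold.
\begin{itemize}
\item[1)] In both forms and for all $Q,P^0,\Lambda^0$, we have $e^k\to0$ and
\[
\|r^k\|\le C\bigl(\|r^0\|+\|\Lambda^0\|\bigr),\qquad k\ge0,
\]
where $C$ depends only on $\omega,\gamma,\upsilon$.
\item[2)] If all positive eigenvalues of all $G_k$ are at least $\sigma^2>0$, then the $\Delta$-form with the standard start satisfies
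\[
\|e^k\|\le C'\sum_{j=0}^k\theta^{k-j}\|d^j\|,
\]
where $C'$ and $\theta<1$ depend only on $\omega,\gamma,\upsilon,\sigma$.
\end{itemize}
\end{thm}

For fixed knots the scaled method is MLSPIA applied to $B(D^+)^{1/2}$. This matrix has $\sigma_1=1$ by Lemma \ref{mono} below, so Theorem \ref{stable} asks nothing of the weights beyond the fixed-knot condition.

The proof uses three lemmas. The first holds with or without scaling.

\begin{lem}\label{reclem}
The sequence $y^k=r^k$ of the $\Delta$-form and the sequence $y^k=\Lambda^k$ of the $\Lambda$-form both satisfy, for $k\ge1$,
\begin{equation}\label{rec}
y^{k+1}=(2-\omega)y^k-(1-\omega)y^{k-1}-\gamma\upsilon G_ky^k-(\omega-\gamma)\upsilon G_{k-1}y^{k-1}.
\end{equation}
For the $\Delta$-form with the standard start,
\begin{equation}\label{super}
e^k=\sum_{j=0}^k x_j^k,
\end{equation}
where $(x_j^k)_{k\ge0}$ solves \eqref{rec} with $x_j^0=d^j$ and $x_j^1=(I-\omega\upsilon G_0)d^j$. Moreover, $x_j^k=d^j$ for $k\le j$, and $x_j^k\in V_k$ for $k\ge j$.
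\end{lem}
\begin{pf}
In the $\Delta$-form, $r^{k+1}=r^k-B_k\Delta^k$. Multiplying the second line of \eqref{Dform} by $B_k$ gives \eqref{rec}. In the $\Lambda$-form, $r^{k+1}=r^k-\upsilon G_k\Lambda^k$. Subtracting two consecutive instances of the first line of \eqref{Lform} gives \eqref{rec}.

The standard start means $r^1=(I-\omega\upsilon G_0)r^0$, so $r^k$ is a linear function of
\[
r^0=d^0+\dots+d^k+(I-\Pi_k)Q .
\]
We have $G_id^j=0$ for $i<j$, and $G_i(I-\Pi_k)Q=0$ for $i\le k$. Hence the solution starting from $d^j$ is constant up to time $j$, and the one starting from the last summand is constant up to time $k$. This gives \eqref{super}. Finally, $d^j\in V_j$, and $x_j^{k+1}-x_j^k\in V_k$ by induction. \qed
\end{pf}

The purpose of the scaling is to order the matrices $G_k$. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

\begin{lem}\label{mono}
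For the scaled method, $0\preceq G_k\preceq G_{k+1}\preceq I$ and $G_k\mathbf 1=\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$.
\end{lem}
\begin{pf}
A zero diagonal entry of $D_k$ belongs to a zero column of $B_k$. Therefore $G_k\mathbf1=\mathbf1$ and
\[
\ip{G_ky}{y}=\max_P\bigl(2\ip{y}{B_kP}-\ip{D_kP}{P}\bigr).
\]
For $P'=K_kP$ we have $B_{k+1}P'=B_kP$. Jensen's inequality and the identity $K_k^\top B_{k+1}^\top\mathbf1=B_k^\top\mathbf1$ give
\[
\ip{D_{k+1}P'}{P'}\le\sum_{l,i}(D_{k+1})_{ll}(K_k)_{li}P_i^2=\ip{D_kP}{P}.
\]
Thus $G_k\preceq G_{k+1}$. Jensen's inequality also gives $\|B_kP\|^2\le\ip{D_kP}{P}$, whence $G_k\preceq I$. \qed
\end{pf}

An increasing sequence of matrices can have $\sum_k\|G_{k+1}-G_k\|$ of the order of $m$. Treating the changes as perturbations would thus give a constant exponential in $m$. The next lemma is independent of the dimension. We identify a sequence $(y^k)$ with the formal series $y(z)=\sum_k y^kz^k$, and write $\overline{\mathbb D}$ for the closed unit disk.

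\begin{lem}\label{key}
Let $q,\psi$ be real polynomials with $q(0)=1$, $\psi(0)=0$, $\deg q\le\ell$ and $\deg\psi\le\ell+1$. Put $\chi_s=(1-z)q+s\psi$, and assume that $q$ and all $\chi_s$ with $0<s\le1$ have no zero in $\overline{\mathbb D}$. Let $0\preceq G_0\preceq G_1\preceq\dots\preceq I$ and $u^k=G_ky^k$. If $\pi=\chi_0y+\psi u$ is a polynomial of degree at most $\ell$, then
\[
\sup_k\|y^k\|^2+\sum_{k\ge0}\|u^k\|^2\le C\sum_{k=0}^{\ell}\|y^k\|^2,
\]
where $C$ depends only on $q$ and $\psi$.
\end{lem}
\begin{pf}
\emph{Step 1: a factorization.} Let $Z=\chi_1/\chi_0$. If $Z(z)=-t$ with $t\ge0$, then $\chi_{1/(1+t)}(z)=0$. So $Z$ omits $(-\infty,0]$ on $\overline{\mathbb D}\setminus\{1\}$. It has a simple pole at $1$ and is positive on $[0,1)$. Hence $Z-c/(1-z)$ is analytic on $\overline{\mathbb D}$ for some $c>0$. In particular $\re Z$ is bounded below, and we fix $\lambda>0$ with $\re(Z+\lambda)\ge1$.

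The function $Z(Z+2\lambda)=(Z+\lambda)^2-\lambda^2$ is real only where $Z$ is real, and there it is positive. Its principal square root $F$ is therefore analytic on $\overline{\mathbb D}\setminus\{1\}$, with $\re F>0$. Near $1$,
\[
F=(Z+\lambda)\sqrt{1-\lambda^2(Z+\lambda)^{-2}}=Z+\lambda+O(|1-z|).
\]
This is the correct branch because its real part is at least $1-o(1)$ in $\overline{\mathbb D}$. It follows that
\[
F=\frac c2\,\frac{1+z}{1-z}+Y,
\]
where $Y$ is analytic on $\overline{\mathbb D}$ and $\re Y\ge c_1>0$ on the unit circle.

The function $M=Z/F$ is analytic and has no zero on $\overline{\mathbb D}$, and $M(1)=1$. Since $M^2=Z/(Z+2\lambda)$ omits $(-\infty,0]$, we have $\re M>0$. All these functions have real Taylor coefficients.

\emph{Step 2: use of the ordering.} Put $w=Mu$. We claim that, for every $L\ge0$,
\begin{equation}\label{pos}
\sum_{k=0}^L\ip{y^k-u^k}{w^k}\ge0 .
\end{equation}
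This uses only $u^k=G_ky^k$. By continuity we may replace $G_k$ with $(1-\varepsilon)G_k+\varepsilon I$ and assume that it is invertible. Then $y^k-u^k=N_ku^k$, where the matrices $N_k=G_k^{-1}-I\succeq0$ decrease with $k$. The sum in \eqref{pos} equals
\[
\sum_{k=0}^L\ip{N_Lu^k}{w^k}+\sum_{j=0}^{L-1}\ \sum_{k=0}^j\ip{(N_j-N_{j+1})u^k}{w^k}.
\]
For any $A\succeq0$, Parseval's identity gives
\[
\sum_{k=0}^j\ip{Au^k}{w^k}=\frac1{2\pi}\int_0^{2\pi}\re M(e^{it})\,\Bigl\|\sum_{k=0}^jA^{1/2}u^ke^{ikt}\Bigr\|^2dt\ge0 .
\]
This proves \eqref{pos}.

\emph{Step 3: the estimate.} Let $R^2=\sum_{k\le\ell}\|y^k\|^2$. The coefficients of the polynomial $\pi$ are $O(R)$. Since $q$ has no zero in $\overline{\mathbb D}$, we can write $\pi/\chi_0=b/(1-z)+f$ with $\|b\|^2+\sum_k\|f^k\|^2=O(R^2)$. As $Zu=Fw$, the equation for $y$ becomes
\begin{equation}\label{yu}
y^k-u^k=b+f^k-\frac c2(\Sigma^k+\Sigma^{k-1})-(Yw)^k,
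\end{equation}
where $\Sigma^k=w^0+\dots+w^k$ and $\Sigma^{-1}=0$. Insert this in \eqref{pos}. The terms with $\Sigma$ telescope, and Parseval's identity applies to $Y$. We get
\[
\frac c2\|\Sigma^L\|^2+c_1\sum_{k=0}^L\|w^k\|^2\le\ip{b}{\Sigma^L}+\sum_{k=0}^L\ip{f^k}{w^k}.
\]
By the Cauchy--Schwarz inequality, the left side is $O(R^2)$ uniformly in $L$. The functions $1/M$ and $Y$ are bounded and analytic, so $u$ and $Yw$ have $\ell^2$ norms $O(R)$. Now \eqref{yu} bounds $y^k$. \qed
\end{pf}

We can now prove the theorem.

\medskip\noindent\textbf{Proof of Theorem \ref{stable}}
\begin{pf}
The recurrence \eqref{rec} has the form required in Lemma \ref{key}, with
\[
\ell=1,\qquad q=1-(1-\omega)z,\qquad \psi=\gamma\upsilon z+(\omega-\gamma)\upsilon z^2.
\]
By the root criterion for real quadratics, $\chi_s$ has no zero in $\overline{\mathbb D}$ if
\[
\omega\upsilon s>0,\qquad 2(2-\omega)-(2\gamma-\omega)\upsilon s>0,\qquad \omega-(\omega-\gamma)\upsilon s>0 .
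\]
These expressions are affine in $s$. By \eqref{region} they are nonnegative at $0$ and positive at $1$. Also $|1-\omega|<1$. Hence Lemmas \ref{mono} and \ref{key} apply.

1) In both forms $\|y^0\|+\|y^1\|=O(\|r^0\|+\|\Lambda^0\|)$, so the same bound holds for all $y^k$, and $G_ky^k\to0$. The spaces $V_k$ are constant from some $k_0$ on. On that space $G_k\succeq G_{k_0}$, which is positive definite there. Thus $\Pi_ky^k\to0$. This settles the $\Delta$-form. For the $\Lambda$-form, use in addition $\omega r^k=\Lambda^{k+1}-(1-\omega)\Lambda^k+\gamma\upsilon G_k\Lambda^k$.

2) Fix $j$, and put $\tau_i=\sum_{k\ge i}\|x_j^k\|^2$ for $i\ge j$. Since $x_j^k\in V_k$, we have $\|G_kx_j^k\|\ge\sigma^2\|x_j^k\|$. Lemma \ref{key}, started at time $i$, gives
\[
\tau_i\le C\sigma^{-4}\bigl(\|x_j^i\|^2+\|x_j^{i+1}\|^2\bigr).
\]
Hence $\tau_j=O(\sigma^{-4}\|d^j\|^2)$ and $\tau_{i+2}\le(1-\sigma^4/C)\tau_i$. So $\|x_j^k\|\le C'\theta^{k-j}\|d^j\|$, and \eqref{super} finishes the proof. \qed
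\end{pf}

\begin{rmk}
Consider a scaled method with a longer memory,
\[
\Delta^k=\sum_{i=1}^\ell\beta_i\Delta^{k-i}+\sum_{i=0}^\ell\alpha_i\delta^{k-i},
\]
in which all stored vectors are refined with the curve. Its residuals satisfy the equation of Lemma \ref{key} with $q=1-\sum\beta_iz^i$ and $\psi=\upsilon\sum\alpha_iz^{i+1}$. The root conditions of that lemma, which refer to fixed knots only, again imply stability under every schedule.
\end{rmk}

\section{The comparison of convergence rates}

The number $\theta$ obtained above does not show any gain over LSPIA. At the optimal weights there is an explicit accelerated bound.

\begin{thm}\label{rate}
Consider the scaled $\Delta$-form with the standard start. Let all positive eigenvalues of all $G_k$ be at least $\sigma^2$, where $0<\sigma<1$, and let
\[
\omega=\gamma=\frac{4\sigma}{(1+\sigma)^2},\qquad\upsilon=\frac1\sigma,\qquad\rho=\frac{1-\sigma}{1+\sigma}.
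\]
Then, whatever the number and timing of the insertions,
\begin{equation}\label{track}
\|e^k\|\le\frac3\sigma\sum_{j=0}^k\rho^{(k-j)/2}\,\|d^j\|,\qquad k\ge0 .
\end{equation}
\end{thm}
\begin{pf}
Fix $j$ and write $x^k=x_j^k$, with $x^{-1}=x^0$. Since $\omega=1-\rho^2$ and $\omega\upsilon=(1+\rho)^2$, Lemma \ref{reclem} gives $x^j=x^{j-1}=d^j$ and
\begin{equation}\label{hb}
x^{k+1}=(1+\rho^2)x^k-\rho^2x^{k-1}-(1+\rho)^2G_kx^k,\qquad k\ge j.
\end{equation}
All three vectors in \eqref{hb} lie in $V_k$. For $x\in V_k$ put
\[
\mathcal N_k(x)=\ip{G_k^+x}{x}-\|x\|^2=\max_y\bigl(2\ip xy-\ip{G_ky}{y}\bigr)-\|x\|^2 .
\]
By Lemma \ref{mono}, $0\le\mathcal N_{k+1}\le\mathcal N_k$ on $V_k$. Consequently the function
\[
W_k(x,y)=\|x+\rho y\|^2+\mathcal N_k\Bigl(x-\frac{1+\rho^2}2\,y\Bigr)
\]
satisfies $W_{k+1}\le W_k$ on $V_k\times V_k$. We claim that
\begin{equation}\label{contract}
W_k(x^{k+1},x^k)\le\rho\,W_k(x^k,x^{k-1}).
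\end{equation}

Only $G_k$ occurs in \eqref{contract}, so it suffices to check it along an eigenvector in $V_k$. Let the eigenvalue be $1/h$, where $1\le h\le\sigma^{-2}$. Let $x_+,x,y$ be the components of $x^{k+1},x^k,x^{k-1}$, and let $W$ be the corresponding part of $W_k$. Using $\sigma=(1-\rho)/(1+\rho)$ and expanding, we find
\begin{equation}\label{Wsplit}
(1-\sigma^2)W(x,y)=(h-1)\bigl[(x-\rho y)^2+\rho(1-\rho)^2y^2\bigr]+(1-\sigma^2h)(x+\rho y)^2,
\end{equation}
while \eqref{hb} is equivalent to
\[
(h-1)(x_+-2\rho x+\rho^2y)+(1-\sigma^2h)(x_++2\rho x+\rho^2y)=0 .
\]
Multiplying the last equation by $x_+-\rho^2y$ gives
\begin{multline*}
(h-1)(x_+-\rho x)^2+(1-\sigma^2h)(x_++\rho x)^2\\
=\rho^2\bigl[(h-1)(x-\rho y)^2+(1-\sigma^2h)(x+\rho y)^2\bigr].
\end{multline*}
Combine this with \eqref{Wsplit} and with $(x-\rho y)^2+(1-\rho)(\rho y^2-x^2)=\rho(x-y)^2$. The result is
\begin{multline*}
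(1-\sigma^2)\bigl[\rho W(x,y)-W(x_+,x)\bigr]\\
=\rho(1-\rho)\bigl[\rho(h-1)(x-y)^2+(1-\sigma^2h)(x+\rho y)^2\bigr]\ge0,
\end{multline*}
which proves \eqref{contract}.

Since $\sigma^{-2}-1=4\rho/(1-\rho)^2$, we have $W_j(d^j,d^j)\le(1+\rho)^3\|d^j\|^2$. Therefore
\[
\|x^k\|\le\rho\|x^{k-1}\|+(1+\rho)^{3/2}\rho^{(k-j)/2}\|d^j\|,\qquad k>j.
\]
By induction,
\[
\|x^k\|\le\frac{(1+\rho)^{3/2}}{1-\sqrt\rho}\,\rho^{(k-j)/2}\|d^j\|.
\]
The constant equals $\sigma^{-1}\sqrt{1+\rho}\,(1+\sqrt\rho)<3/\sigma$. Now use \eqref{super}. \qed
\end{pf}

\begin{rmk}
The best rate of scaled LSPIA on the same spectral interval is $(1-\sigma^2)/(1+\sigma^2)$, even for fixed knots. It needs of the order of $\sigma^{-2}\log(1/\varepsilon)$ steps to reduce a change $d^j$ by a factor $\varepsilon$. Since $\sqrt\rho\le e^{-\sigma}$, Theorem \ref{rate} needs only $\sigma^{-1}\log(3/(\sigma\varepsilon))$ steps. The usual estimate for Nesterov's method contracts the squared error by $1-\sigma$ per step. Here the factor is $(1-\sigma)/(1+\sigma)$, which doubles the exponent as $\sigma\to0$.
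\end{rmk}

\begin{rmk}
The quantity $\mathcal N_k(x)$ is the minimum of $\sum_{j,i}(B_k)_{ji}|P_i-x_j|^2$ over all $P$ with $B_kP=x$. It measures the distance between a curve and its control polygon. The scaled method works because knot insertion can only reduce this distance.
\end{rmk}

\section{Knot insertion for surfaces}

For a tensor product surface the collocation matrix is $B_k=B_k^{(1)}\otimes B_k^{(2)}$. Knots may be inserted in either direction at any step.

\begin{thm}
Let $(B_k^{(1)})$ and $(B_k^{(2)})$ be refinement schedules. Then Theorem \ref{stable}, part 1), holds for the surfaces with the same constant. If the two schedules satisfy the eigenvalue hypothesis with $\sigma^{(1)}$ and $\sigma^{(2)}$, then part 2) and Theorem \ref{rate} hold with $\sigma=\sigma^{(1)}\sigma^{(2)}$.
\end{thm}
\begin{pf}
Kronecker products of stochastic matrices are stochastic, so $(B_k)$ is a refinement schedule. Also $D_k=D_k^{(1)}\otimes D_k^{(2)}$, and hence $G_k=G_k^{(1)}\otimes G_k^{(2)}$. \qed
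\end{pf}

\section{Examples}

\subsection{Exponential growth without scaling}

\begin{thm}\label{blowup}
For every degree $p\ge2$ there are constants $\kappa,c>0$ with the following property. For infinitely many $m$ there are parameters $t_1<\dots<t_m$, data $Q\ne0$, and a finite schedule of B-spline bases of degree $p$ on nested clamped knot vectors with simple interior knots, such that:
\begin{itemize}
\item[1)] every $B_k$ has full column rank $n_k<m$ and condition number at most $\kappa$;
\item[2)] the unscaled method with $P^0=0$ and the standard start satisfies
\[
\max_k\|Q-B_kP^k\|\ge e^{cm}\|Q\|.
\]
\end{itemize}
Statement 2) holds in each of these cases:
\begin{itemize}
\item[(a)] either form, with the constant weights \eqref{opt} computed from the largest and smallest singular values in the whole schedule;
\item[(b)] the $\Delta$-form, with the weights \eqref{opt} recomputed for each $B_k$.
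\end{itemize}
\end{thm}

The idea is to isolate the largest singular value at one cluster of data, let the error grow there, and then pass it to the next cluster by inserting knots.

\begin{pf}
\emph{Step 1: the knots.} We work on $[0,2\nu]$, where $\nu$ is a large integer. Repeated parameters and multiple knots are allowed until Step 5. Every interior knot has multiplicity $p$. On each knot span the nonzero B-splines are then the Bernstein polynomials $b_0,\dots,b_p$, and adjacent spans share one B-spline.

Fix $\varepsilon\in(0,\frac12)$ with $g=\sum_ib_i(\varepsilon)^2\ge\frac34$. Put
\[
\eta=(\varepsilon/2)^p,\qquad a_1=4^{-p},\qquad a_0=\binom{2p}{p}4^{-p}.
\]
Since $p\ge2$, we have $\eta\le a_1\le\frac1{16}$, $a_0\ge6a_1$ and $a_0+2a_1\le\frac12$.

Let $\xi_j=j-\frac12$ for $1\le j\le2\nu$. Define $j-1<u_j<\xi_j<w_j<j$ by requiring that $\xi_j$ have relative position $\varepsilon$ in $[u_j,j]$ and $1-\varepsilon$ in $[u_j,w_j]$. Let $U_j$ be the knot vector formed by the integers and $u_1,w_1,\dots,u_{j-1},w_{j-1},u_j$. Let $U_j'$ be $U_j$ with $w_j$ added. For $j=1,\dots,\nu$, the $j$th \emph{period} consists of $T$ steps with $U_j$ followed by one step with $U_j'$. The integer $T$ is chosen in Step 3.

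\emph{Step 2: a model.} Collocate at the points $\xi_i$ only, and let $A_j$ and $A_j'$ be the matrices $BB^\top$ for $U_j$ and $U_j'$. Two rows at relative positions $x,x'$ in consecutive spans have inner product $x^p(1-x')^p$. Rows in spans farther apart are orthogonal. With unit vectors $\mathbf e_i$, it follows that
\[
A_j'=gI_j\oplus J,\qquad A_j=A_j'+\eta(\mathbf e_j\mathbf e_{j+1}^\top+\mathbf e_{j+1}\mathbf e_j^\top).
\]
Here $J$ is tridiagonal of order $2\nu-j$, with diagonal $a_0$ and off-diagonal $a_1$. Its spectrum lies in $[4a_1,\frac12]$.

Let $\lambda_j$ be the largest eigenvalue of $A_j$, where $j\le\nu+1$. Then
\[
g<\lambda_*\le\lambda_j\le g+\eta,
\]
where $\lambda_*$ is the largest eigenvalue of $\left(\begin{smallmatrix}g&\eta\\ \eta&a_0\end{smallmatrix}\right)$. By interlacing and $\|A_j-A_j'\|=\eta$, all other eigenvalues of $A_j$ lie in $[3a_1,g]$. Moreover, $\lambda_j$ is a bounded nondecreasing function of $2\nu-j$ alone. Hence
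\begin{equation}\label{flat}
0\le\lambda_1-\lambda_j\le\lambda_1-\lambda_\nu\to0\qquad(j\le\nu,\ \nu\to\infty).
\end{equation}

Write the unit eigenvector for $\lambda_j$ as $v_j=\alpha_j\mathbf e_j+\tilde v_j$, where $\alpha_j>0$ and $\tilde v_j$ is supported on indices greater than $j$. Then $(\lambda_j-J)\tilde v_j=\eta\alpha_j\mathbf e_{j+1}$. So $\|\tilde v_j\|\le4\eta$ and $\alpha_j^2\ge1-16\eta^2$. For every $L\in[g,g+\eta]$ we obtain
\begin{equation}\label{overlap}
\begin{aligned}
\ip{v_{j+1}}{(L-A_j')v_j}&=\eta\alpha_j\alpha_{j+1}+(L-\lambda_j)\ip{v_{j+1}}{\tilde v_j}\\
&\ge\eta(1-16\eta^2)-4\eta^2\ge\eta/2 .
\end{aligned}
\end{equation}

Define a map on pairs of vectors by
\[
\Psi(X,\beta)(y,y')=\bigl((1+\beta)y-Xy-\beta y',\ y\bigr).
\]
The model steps are $\Psi_j=\Psi(4A_j/\lambda_j,1)$ and $\Psi_j'=\Psi(4A_j'/L,1)$. We take $L=\lambda_1$ in case (a) and $L=g$ in case (b).

Along $v_j$, the map $-\Psi_j$ is the shear $(y,y')\mapsto(y,y')+(y+y')(1,-1)$. Along any other eigenvector, $\Psi_j$ is $\left(\begin{smallmatrix}2-x&-1\\1&0\end{smallmatrix}\right)$ with $x$ in a fixed compact subset of $(0,4)$. The powers of these matrices are uniformly bounded. Put
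\[
\phi_j(y,y')=\ip{v_j}{y+y'},\qquad f_j=(-1)^T\Psi_j'(v_j,-v_j).
\]
The model period map $\Psi_j'(\Psi_j)^T$ therefore has the form
\begin{equation}\label{period}
\zeta\longmapsto T\phi_j(\zeta)f_j+R_j\zeta,
\end{equation}
with $\|f_j\|\le C_0$ and $\|R_j\|\le C_0-1$. The constant $C_0\ge3$ is independent of $T,j,\nu$. By \eqref{overlap},
\begin{equation}\label{pass}
|\phi_{j+1}(f_j)|=\frac4L\ip{v_{j+1}}{(L-A_j')v_j}\ge\eta .
\end{equation}

\emph{Step 3: growth.} Let $H=4C_0/\eta$ and $T=\lceil H^2\rceil$. Consider any map \eqref{period} with $\|R_j\|\le C_0$. Suppose that $\|\zeta\|\le H|\phi_j(\zeta)|$, and let $\zeta'$ be the image of $\zeta$. Since $\|\phi_{j+1}\|\le2$, \eqref{pass} gives
\begin{equation}\label{cone}
\begin{aligned}
|\phi_{j+1}(\zeta')|&\ge(T\eta-2C_0H)|\phi_j(\zeta)|\ge\tfrac12T\eta|\phi_j(\zeta)|\ge2|\phi_j(\zeta)|,\\
\|\zeta'\|&\le2C_0T|\phi_j(\zeta)|\le H|\phi_{j+1}(\zeta')|.
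\end{aligned}
\end{equation}
Thus the hypothesis passes to the next period, and the functional at least doubles.

\emph{Step 4: the data.} Take $N$ copies of each $\xi_j$. Add $p+1$ further distinct parameters inside each of $(j-1,u_j)$, $(u_j,w_j)$ and $(w_j,j)$, in the same pattern for all $j$. Thus $m=2\nu(N+3p+3)$.

Every knot span contains at least $p+1$ of the added parameters, in one of five configurations. The values there control the Bernstein coefficients. Hence $\|B_kP\|\ge c_2\|P\|$, with $c_2>0$ independent of $k,\nu,N$. The added rows form a stochastic matrix with column sums at most $6(p+1)$, so its norm is $O(1)$. The other rows have rank at most $2\nu<n_k$. Therefore the smallest singular value of $B_k$ lies between two positive constants, and the largest is $O(\sqrt N)$.

Identify $\mathbf e_j$ with $N^{-1/2}$ times the indicator of the copies of $\xi_j$. This embeds $\R^{2\nu}$ isometrically as a subspace $E\subset\R^m$. Extend $A_j$ and $A_j'$ by zero on $E^\perp$. Then $N^{-1}B_kB_k^\top$ differs from the corresponding $A_j$ or $A_j'$ by $O(N^{-1/2})$ in norm, uniformly in $k$ and $\nu$.

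Since $\gamma=\omega$, the actual step is
\[
(y^{k+1},y^k)=\Psi(\omega\upsilon B_kB_k^\top,1-\omega)(y^k,y^{k-1}).
\]
In case (a) this is \eqref{rec}. In case (b) it follows directly from \eqref{Dform}, with the current weights. By \eqref{opt}, $\omega=O(N^{-1/2})$ and $\omega\upsilon=4/(\sigma_1+\sigma_r)^2$. So each actual step differs from the model step by $O(N^{-1/2}+\lambda_1-\lambda_\nu)$.

On $E^\perp\times E^\perp$ a model period fixes $y-y'$ and adds $(T+1)(y-y')$ to $y$. Give this space the norm $\bigl(\|y\|^2+(T+1)^2\|y-y'\|^2\bigr)^{1/2}$, in which that map has norm less than $2$. Keep the Euclidean norm on $E\times E$, and take the orthogonal sum. Then \eqref{period} holds for the model on $\R^m\times\R^m$, still with $\|R_j\|\le C_0-1$.

The new norm is equivalent to the Euclidean norm, with constants depending only on $T$. By \eqref{flat} we can therefore fix $N$, depending only on $p$, so that for all large $\nu$ the actual period maps have the form \eqref{period} with $\|R_j\|\le C_0$. This also fixes $\kappa$ and bounds $\omega$ away from zero.

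Take $Q=v_1$. The standard start corresponds to $(y^0,y^{-1})=(v_1,v_1)$ in the $\Delta$-form, and to $(\omega v_1,0)$ in the $\Lambda$-form. Both pairs satisfy $\|\zeta\|\le H|\phi_1(\zeta)|$. Applying \eqref{cone} $\nu$ times gives $\max_k\|y^k\|\ge c_32^\nu$, with $c_3>0$ depending only on $p$. In the $\Delta$-form $y^k=r^k$. In the $\Lambda$-form $y^k=\omega\sum_{i\le k}(1-\omega)^{k-i}r^i$, so $\|y^k\|\le\max_i\|r^i\|$. In either form $\max_k\|r^k\|\ge c_32^\nu$, and $\nu$ is a fixed multiple of $m$.

\emph{Step 5: removing the multiplicities.} Fix $\nu$. Replace the copies of each $\xi_j$ by distinct nearby points. Replace each multiple interior knot by $p$ nearby simple knots, in the same way in all knot vectors. No parameter is a knot, all matrices have full column rank, and the run is finite. The singular values, weights and residuals thus vary continuously, and our bounds persist up to a factor $2$. Finally, rescale the interval to $[0,1]$. \qed
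\end{pf}

The growth lasts only while knots are being inserted. Once the insertions stop, the method converges in exact arithmetic, but from an exponentially large error. The scaled method has no such growth, by Theorem \ref{stable}.

\subsection{The fixed-knot rate does not persist}

We show that $\sqrt\rho$ cannot be replaced by $\rho$ in \eqref{track}, even with a larger constant. Take linear splines on $[0,m]$, with $m$ even and $t_j=j-\frac12$. At step $k\le m-4$ let the knots be the even integers, the integers up to $k+2$, and $t_1,\dots,t_k$.

Each span of length $2$ contains two parameters, which determine its two coefficients. The at most three unit spans to the right of $k$ then determine one further coefficient each. The remaining nonzero columns of $B_k$ are $\mathbf e_1,\dots,\mathbf e_k$, and all column sums are at most $2$. So the eigenvalue hypothesis of Theorem \ref{rate} holds for all $\sigma\le\sigma_0$, where $\sigma_0>0$ is an absolute constant.

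Let $P^0=0$ and $Q=\mathbf e_1\in V_0$. Then $e^k=r^k$, and $d^j=0$ for $j\ge1$. The only entry of $G_k$ that links an index at most $k+1$ to a larger index beyond $k+1$ is $(G_k)_{k+2,k+1}=\frac14$. By \eqref{hb} and induction, $e^k$ vanishes beyond index $k+1$, and
\[
\|e^k\|\ge|e^k_{k+1}|=\Bigl(\frac{(1+\rho)^2}4\Bigr)^k .
\]
Since $(1+\rho)^2/4>\rho$ and $m$ is arbitrary, the claim follows.

\subsection{Clearing the memory}

One might instead restart the method after every insertion. Consider the scaled method with the weights of Theorem \ref{rate}. Since $G_k\mathbf1=\mathbf1$, the mean of the residual obeys \eqref{hb} with $G_k$ replaced by $1$, whatever the knots. After $T$ steps from the standard start it has been multiplied by
\[
(-\rho)^T\bigl(1+(1+\rho)T\bigr).
\]
For $\rho>\sqrt2-1$ this exceeds $1$ in modulus already at $T=1$. Frequent restarts can therefore cause divergence, whereas keeping the memory cannot. Taking $T$ near $1/\sigma$ also shows that the order $1/\sigma$ of the constant in \eqref{track} is necessary.

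\section{Conclusions}

Unlike LSPIA, the MLSPIA method can amplify the fitting error exponentially when knots are inserted during the iteration. Scaling by the column sums makes the matrices $G_k$ increase under refinement. The fixed-knot convergence condition then suffices for every schedule, for curves and tensor product surfaces. With the optimal weights and a memory refined with the curve, at least half of the fixed-knot convergence exponent is retained. We have not determined the exact worst-case rate between $\rho$ and $\sqrt\rho$, nor whether the unscaled method can fail for equally spaced parameters.

\end{document}
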